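# Tight oracle bounds for Bregman proximal methods: the subgradient and accelerated gradient rates need not add

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutman and Peña gave a common analysis of the Bregman subgradient method, under a boundedness condition with constant $G$, and of an accelerated Bregman gradient method, under $(L,\gamma)$-smoothness. We determine the best possible rate for the sum of two convex functions, one of each kind, when only the sum can be queried. In the classical normed setting the two rates add. In the Bregman setting they need not. For $\gamma=2$ and a solution within Bregman distance $\Delta$, the optimal error after $k$ oracle calls at feasible points, in the worst case over dimensions and reference functions, is of order

$$\frac{L\Delta}{k^2}+\frac{(LG^2\Delta^2)^{1/3}}{k^{2/3}}+\frac{G\sqrt\Delta}{\sqrt k}.$$

No randomized method avoids the middle term, although it disappears when the summands have separate oracles. More generally, we find the dimension-free oracle complexity up to constant factors for every $\gamma\in(1,2]$, both for arbitrary reference functions and for those with triangle scaling exponent $\beta\in(1,\gamma]$. The upper bound for arbitrary reference functions comes from a new look-ahead scheme. We assume that its subproblems are solvable and count only oracle calls.

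## 1 Introduction

Let $X$ be a convex subset of a finite dimensional real vector space $\mathbb E$, and consider the problem

$$\min_{x\in X}\ \phi(x),\qquad \phi:=f+\Psi,\qquad f=f_1+f_2, \tag{1}$$

where $f_1,f_2,\Psi$ are convex, $\Psi$ is known, and $f$ is accessed through a first-order oracle. Bregman proximal methods measure the regularity of $f$ with the distance $D_h(u,x):=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$ of a convex reference function $h$, instead of a norm [4, 14, 15, 20].

Gutman and Peña [8] derive the rates of these methods from a single identity. Two of their results concern us. The first assumes Teboulle's condition $W[f_2,h]$ [20], which can be written as

$$\langle g,x-u\rangle\le G\sqrt{2D_h(u,x)}\qquad\text{for all }x,u\in X,\ g\in\partial f_2(x). \tag{2}$$

Under (2), the Bregman subgradient method minimizes $f_2$ over $X$ at the rate $G\sqrt{\Delta/k}$, where $\Delta$ bounds the Bregman distance from the starting point to a solution. The second assumes that $f_1$ is *$(L,\gamma)$-smooth relative to $h$*, that is,

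$$D_{f_1}\big((1-\theta)x+\theta z,\,(1-\theta)x+\theta\tilde z\big)\le\theta^\gamma LD_h(z,\tilde z)\qquad\text{for all }x,z,\tilde z\in X,\ \theta\in[0,1]. \tag{3}$$

Under (3), an accelerated method minimizes $f_1$ at the rate $L\Delta/k^\gamma$.

Since one identity yields both rates, it is natural to expect that one method attains

$$\mathcal O\left(\frac{L\Delta}{k^\gamma}+G\sqrt{\frac{\Delta}{k}}\right) \tag{4}$$

on the sum. Lan [12] proved exactly this, with $\gamma=2$, when $\nabla f_1$ and $f_2$ are Lipschitz in a norm for which $h$ is strongly convex. His method needs only an oracle for the sum.

Several methods cover both smooth and nonsmooth objectives in the Bregman setting, but none of the following gives (4) under (2) and (3). The universal method in [9] replaces (2) by a condition modeled on Hölder continuity in a norm. The method of Antonakopoulos and Mertikopoulos [2] adapts to relative continuity and to relative smoothness, with the unaccelerated rate $1/k$ in the smooth case. Savchuk et al. [19] give accelerated and intermediate methods under triangle scaling. They work with an inexact oracle, whose errors accumulate under acceleration as in [6].

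On the side of lower bounds, Dragomir et al. [7] showed that relative smoothness alone does not permit acceleration, and Aguirre and Ostrovskii [1] showed this for the entropy on the simplex, up to a logarithmic factor. Those results do not apply to (3) with $\gamma>1$, where acceleration is possible. We show that an additional term satisfying (2) can destroy much of that acceleration, even though the oracle is exact.

### 1.1 Main contribution: a mixed term in the complexity

For a target accuracy $\epsilon>0$, let

$$A:=\frac{L\Delta}{\epsilon},\qquad B:=\frac{G^2\Delta}{\epsilon^2}.$$

The rate (4) would correspond to $\mathcal O(1+A^{1/\gamma}+B)$ oracle calls. Recall from Hanzely, Richtárik, and Xiao [11] that $D_h$ has *triangle scaling exponent* $\beta$ on $X$ if

$$D_h\big((1-\theta)x+\theta z,\,(1-\theta)x+\theta\tilde z\big)\le\theta^\beta D_h(z,\tilde z)\qquad\text{for all }x,z,\tilde z\in X,\ \theta\in[0,1]. \tag{5}$$

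For $\beta>1$, let $\mathcal N_\beta$ be the worst-case number of oracle calls needed to solve (1) to accuracy $\epsilon$ when (2), (3), and (5) hold. We reserve the index $\beta=1$ for the class in which only (2) and (3) are required. Section 1.2 gives the precise definition.

**Theorem 1.** *Let $1<\gamma\le2$ and $1\le\beta\le\gamma$. There are constants $c,C>0$, depending only on $\beta$ and $\gamma$, such that for all $L,G,\Delta,\epsilon>0$*

$$c\,\big(1+A^{1/\gamma}+P+B\big)\ \le\ 1+\mathcal N_\beta\ \le\ C\,\big(1+A^{1/\gamma}+P+B\big), \tag{6}$$

*where*

$$P:=A^pB^{1-p},\qquad p:=\frac{2-\beta}{1+\gamma-\beta}.$$

The main content of Theorem 1 is the mixed term $P$. We point out three consequences.

- Under the hypotheses (2) and (3) of [8], the mixed term is $A^{1/\gamma}B^{1-1/\gamma}$. It dominates throughout the range $1\le B\le A$. For $\gamma=2$ it equals $\sqrt{AB}$, which gives the rate displayed in the abstract.
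- In the setting of [11], where $\beta=\gamma$, the mixed term is $A^{2-\gamma}B^{\gamma-1}$. For every $\beta<2$, the choice $B=A^{1/\gamma}$ shows that (4) fails by a polynomial factor.
- If $f_1$ and $f_2$ have separate oracles, then $\mathcal O(1+A^{1/\gamma}+B)$ calls suffice for every $h$ (Corollary 2). For $\gamma=2$ and $A=B^2\ge1$, separate oracles therefore need $\mathcal O(B)$ calls, while an oracle for the sum needs order $B^{3/2}$.

Theorem 1 is a worst-case statement over dimensions and reference functions. The hard problems have very large dimension. Their reference function depends on $A$ and $B$, but it is known to the method and does not depend on the hidden objective. Particular reference functions, such as the Euclidean one, allow faster rates. The lower bound concerns condition (2), and we make no claim for Lu's more restrictive relative continuity [14].

### 1.2 Technical assumptions

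**Assumption 1.** The following conditions hold.

(A.1) The set $X$ is convex and contains a starting point $c_0$. The function $\Psi:X\to\mathbb R$ is convex, and $h$ is convex and differentiable on an open convex set containing $X$.

(A.2) For all $g\in\mathbb E^*$, $x\in X$, $\alpha>0$, $\alpha'\ge0$, and $\theta\in(0,1]$, the function
$$u\mapsto\langle g,u\rangle+\Psi(u)+\alpha h(u)+\alpha'h((1-\theta)x+\theta u)$$
attains its minimum on $X$.

(A.3) The functions $f_1,f_2$ are finite and convex on an open convex set containing $X$, the function $f_1$ is differentiable there, and (2) and (3) hold.

Condition (A.2) plays the role of the admissibility condition of [8], and it is used only for the upper bound. It is automatic when $X$ is compact and $\Psi$ is lower semicontinuous. The orientation of (2) is that of [20], which is the one used in the proofs of [8]. Our hard instances satisfy (2) with an absolute value on the left, so the lower bound holds for either orientation.

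A *method* knows $X,\Psi,h,c_0$ and all the constants, may be randomized, and may perform arbitrary computations. An oracle call at $x\in X$ returns $f(x)$ and $\partial f(x)$. The method *succeeds* if, with probability at least $1/2$, its output $\hat x\in X$ satisfies

$$\phi(\hat x)\le\phi(u)+\epsilon\qquad\text{for all }u\in X\text{ with }D_h(u,c_0)\le\Delta.$$

We define $\mathcal N_\beta$ as the least integer with the following property. For every $(X,\Psi,h,c_0)$ satisfying (A.1) and (A.2), and also (5) if $\beta>1$, some method with that many calls succeeds on all pairs $(f_1,f_2)$ satisfying (A.3).

The details of the oracle do not matter. Our algorithm is deterministic and uses one arbitrary subgradient per call, while the lower bound holds even if a call reveals the germ of $f$ at $x$.

### 1.3 Organization of the paper

Section 1.4 constructs the smooth function on which the lower bound rests. Section 2 uses it to define the hard objectives, and Section 3 constructs the reference functions. Section 4 proves the lower bound in Theorem 1. Section 5, which is independent of the construction, proves the upper bound.

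### 1.4 A key lemma

Fix an integer $N\ge1$ and a real number $m\ge1$. Let

$$\Xi:=\{\xi\in\mathbb R^{N+1}:1=\xi_0\ge\xi_1\ge\dots\ge\xi_N\ge0\}.$$

We call $\xi\in\Xi$ *gradual* if

$$\xi_i\le3\xi_j+\frac{2(j-i)}m\qquad\text{for all }i<j. \tag{7}$$

The function below is a smoothed maximum of shifted linear forms. Such maxima go back to Nemirovsky and Yudin [16], and their local smoothing to Guzmán and Nemirovski [10]. Smoothing with a jointly convex divergence was used in [1]. The property specific to our construction is (d).

**Lemma 1.** *There is a convex $C^\infty$ function $S(\xi,a)$ on $(-1/m,\infty)^{N+1}\times\mathbb R$, with $0\le\partial_aS\le1$, such that the following hold for all $\xi\in\Xi$.*

*(a) $S(\xi,a)\ge a-1/4$ for all $a$, and $S(\mathbf 1,-1)\le-1$.*

*(b) The function $F(\xi):=S(\xi,-\xi_N)$ satisfies*
$$\nabla^2F(\xi)[d,d]\le16m\,d_N^2+48m^{\gamma-1}\sum_{j=0}^N(\xi_j+1/m)^{\gamma-2}d_j^2.$$

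*(c) For each $k\in\{1,\dots,N\}$ there is a fixed function $S_k$ of $(\xi_0,\dots,\xi_k,a)$ such that $S=S_k$ near $(\xi,a)$ whenever $\xi_k\le1/(16m)$ and $a\ge0$.*

*(d) If $a\le1/(16m)$ and $\partial_aS(\xi,a)>0$, then $\xi$ is gradual.*

*Proof.* For $w=(w_*,w_0,\dots,w_N)$ consider the affine functions

$$q_*(w):=w_*,\qquad q_{ij}(w):=w_i-2w_j-\frac{j-i}m\quad(0\le i<j\le N).$$

Let $Q(w)$ be the expected value of $\max_\alpha\{q_\alpha(w)-\zeta_\alpha\}$, where $\alpha$ ranges over all these indices and the $\zeta_\alpha$ are independent with a common $C^\infty$ density supported in $[0,1/(8m)]$. Then $Q$ is convex and $C^\infty$, and

$$\max_\alpha q_\alpha-\frac1{8m}\le Q\le\max_\alpha q_\alpha.$$

Moreover $\nabla Q(w)=\sum_\alpha\pi_\alpha\nabla q_\alpha$, where $\pi_\alpha$ is the probability that $\alpha$ attains the maximum. If $q_\alpha(w)$ is more than $1/(8m)$ below the largest value, then $\pi_\alpha=0$ and deleting $\alpha$ does not change $Q$ near $w$.

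Define $S(\xi,a):=\min_wI(w;\xi,a)$, where

$$I(w;\xi,a):=Q(w)+8m(w_*-a)^2+16m^{\gamma-1}\sum_{j=0}^N\frac{(w_j-\xi_j)^2}{(\xi_j+1/m)^{2-\gamma}}.$$

The denominators are positive and concave, so $I$ is jointly convex and $S$ is convex. Since $I$ is $C^\infty$ and strongly convex in $w$, its minimizer $w$ is a $C^\infty$ function of $(\xi,a)$, and so is $S$. The optimality conditions give $\partial_aS=16m(a-w_*)=\pi_*\in[0,1]$. For $\xi\in\Xi$ they also give, since $|\partial Q/\partial w_j|\le2$,

$$a-\frac1{16m}\le w_*\le a,\qquad|w_j-\xi_j|\le\frac{m^{1-\gamma}(\xi_j+1/m)^{2-\gamma}}{16}\le\frac{\xi_j+1/m}{16}. \tag{8}$$

(a) We have $S\ge Q(w)\ge w_*-1/(8m)\ge a-1/4$. For the second inequality, evaluate $I$ at $w=(-1,\mathbf 1)$.

(b) Let $w$ be the minimizer at $(\xi,-\xi_N)$. The function $\xi'\mapsto I(w;\xi',-\xi'_N)$ majorizes $F$ and agrees with it at $\xi$, so its Hessian at $\xi$ dominates that of $F$. Put $\rho:=\xi_j+1/m$ and $r:=\xi_j-w_j$. The second derivative of $r^2\rho^{\gamma-2}$ with respect to $\xi_j$ is
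$$2\rho^{\gamma-2}+4(\gamma-2)r\rho^{\gamma-3}+(\gamma-2)(\gamma-3)r^2\rho^{\gamma-4},$$
which is at most $3\rho^{\gamma-2}$ by (8). This gives (b).

(c) Let $S_k$ be defined like $S$, with $k$ in place of $N$. By (8), we have $w_*\ge-1/(16m)$ and $-1/(16m)\le w_j\le3/(16m)$ for $j\ge k$. Hence
$$q_{ik}(w)-q_{ij}(w)\ge\frac1{2m}\quad(i<k<j),\qquad q_*(w)-q_{ij}(w)\ge\frac1{2m}\quad(k\le i<j).$$
By continuity, at all nearby $(\xi',a')$ the indices $(i,j)$ with $j>k$ can be deleted without changing $I$ near its minimizer. That point is then a local, hence global, minimizer of the convex function obtained after the deletion. The minimum of that function is $S_k(\xi'_0,\dots,\xi'_k,a')$.

(d) If $\pi_*>0$, then $q_{ij}(w)\le w_*+1/(8m)\le3/(16m)$ for all $i<j$. By (8), this gives $15\xi_i\le34\xi_j+(16(j-i)+6)/m$, which implies (7). $\square$

## 2 Hard objective functions

We hide a leaf of a large tree. The smooth part $f_1$ would reveal this leaf, but only at points whose masses along the hidden path are gradual. The nonsmooth part $f_2$ is uniformly small. At those points its subgradient cancels the revealing component, and leaves one that exposes only the next node of the path.

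Let $\Lambda\ge1$ bound the operator norms of the second and third derivatives of $S$ on $\Xi\times[-1,1]$. Choose any $\eta$ with $0<\eta\le1/(8m(N+1))$, and put

$$\tau:=\Big(\frac\eta{30\Lambda}\Big)^4,\qquad\delta:=\frac\tau{3N},\qquad n:=\Big\lceil\frac{3N}\delta\Big\rceil.$$

These choices ensure that

$$16\Lambda\tau<\eta,\qquad\tau\le\frac1{16m},\qquad(8N+12)\tau\le\frac1{m^2}. \tag{9}$$

Let $V$ be the tree of words of length at most $N$ over $\{1,\dots,n\}$, and let $\Omega$ be its set of leaves. Take $\mathbb E:=\mathbb R^\Omega$, let $X$ be the standard simplex with barycenter $c_0$, and let $\Psi:=0$. For $x\in\mathbb E$ and $v\in V$, let $x_v$ be the sum of $x_\omega$ over the leaves $\omega$ that extend $v$. We use the Euclidean norm
$$\|x\|^2:=\sum_{v\in V}x_v^2.$$
For a leaf $\omega$, write $\omega^j$ for its prefix of length $j$, and put $\xi^\omega(x):=(x_{\omega^0},\dots,x_{\omega^N})$. Then $\xi^\omega(X)\subseteq\Xi$.

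Define

$$a_0(\xi):=-\xi_N,\qquad a_k(\xi):=3\delta(N+1-k)-2\xi_k\quad(1\le k\le N),\qquad M:=\max_{0\le k\le N}a_k,$$

and $R(x):=\eta\sum_{v\in V}|x_v|^{3/2}$. Writing $\xi=\xi^\omega(x)$, the instance associated with $\omega$ is

$$f^\omega(x):=S(\xi,M(\xi))+R(x),\qquad f_1^\omega(x):=F(\xi),\qquad f_2^\omega:=f^\omega-f_1^\omega. \tag{10}$$

The function $f_1^\omega$ is convex and $C^\infty$ near $X$. For $x\in X$, let $J^\omega(x):=\{j:x_{\omega^j}\le\tau\}$ if $\xi^\omega(x)$ is gradual, and let $J^\omega(x):=\emptyset$ otherwise. Taking $i=0$ in (7) shows that

$$j>m/4\qquad\text{for all }j\in J^\omega(x). \tag{11}$$

**Lemma 2.** *Let $\omega\in\Omega$ and $x\in X$.*

*(a) If $1\le k\le N$ and $x_{\omega^k}\le\delta$, then near $x$ the function $f^\omega$ coincides with a function determined by $\omega^k$.*

*(b) If $x_\omega\le\delta$, then $f^\omega(x)>\min_Xf^\omega+1/2$.*

*(c) The function $f_2^\omega$ is convex on an open convex set containing $X$. For all $g\in\partial f_2^\omega(x)$ and $d\in\mathbb E$,*
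$$|\langle g,d\rangle|\le2\eta\sqrt{N+1}\,\|d\|+3\max_{j\in J^\omega(x)}|d_{\omega^j}|, \tag{12}$$
*where an empty maximum is zero.*

*Proof.* (a) Let $\xi=\xi^\omega(x)$. Since $\xi_k\le\delta$, we have $a_k(\xi)\ge\delta>0\ge a_0(\xi)$, and $a_k(\xi)\ge a_l(\xi)+\delta$ for all $l>k$. Thus $M(\xi)>0$, and $M=\max_{1\le i\le k}a_i$ near $\xi$. The claim follows from Lemma 1(c), because $R$ does not depend on $\omega$.

(b) As above, $M(\xi)>0$, so $f^\omega(x)\ge-1/4$ by Lemma 1(a). At the vertex of $X$ indexed by $\omega$ we have $\xi=\mathbf 1$, $M=-1$, and $R=\eta(N+1)\le1/8$. The value there is at most $-7/8$.

(c) Put $\psi_k(\xi):=S(\xi,a_k(\xi))-F(\xi)$, so that $\psi_0=0$. Since $S$ is nondecreasing in $a$,
$$f_2^\omega=\psi\circ\xi^\omega+R,\qquad\psi:=\max_{0\le k\le N}\psi_k.$$
Fix $\xi\in\Xi$, and call $k$ *active* if $a_k(\xi)=M(\xi)$. Near $\xi$, the function $\psi$ is the maximum of the $\psi_k$ with $k$ active. If $k\ge1$ is active, then $\tau-2\xi_k\ge a_k(\xi)\ge-\xi_N\ge-\xi_k$. Therefore

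$$\xi_N\le\xi_k\le\tau,\qquad a_k(\xi)\le\tau,\qquad0\le a_k(\xi)-a_0(\xi)\le\tau. \tag{13}$$

We first prove convexity. Let $k\ge1$ be active and let $d\in\mathbb R^{N+1}$ have Euclidean norm $|d|$. Put $\bar d:=\max\{|d_k|,|d_N|\}$, $e:=(d,-d_N)$, and $e':=(d,-2d_k)$. Then $|e|\le\sqrt2|d|$ and $|e'-e|\le3\bar d$. Abbreviate $a_k=a_k(\xi)$ and $a_0=a_0(\xi)$. The convexity of $S$ and (13) give

$$\begin{aligned}
\nabla^2\psi_k(\xi)[d,d]&=\nabla^2S(\xi,a_k)[e',e']-\nabla^2S(\xi,a_0)[e,e]\\
&\ge\big(\nabla^2S(\xi,a_k)-\nabla^2S(\xi,a_0)\big)[e,e]+2\nabla^2S(\xi,a_k)[e,e'-e]\\
&\ge-2\Lambda\tau|d|^2-9\Lambda|d|\bar d.
\end{aligned}$$

Let $\rho_k$ be the quadratic form whose Hessian is
$$\nabla^2\rho_k[d,d]=\frac\eta4|d|^2+\frac\eta{4\sqrt\tau}\sum_{j\in\{k,N\}}d_j^2.$$
By the choice of $\tau$ and the arithmetic-geometric mean inequality,
$$\frac\eta8|d|^2+\frac\eta{4\sqrt\tau}\bar d^{\,2}\ge10\Lambda|d|\bar d.$$
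Together with $2\Lambda\tau<\eta/8$, this shows that $\psi_k+\rho_k$ has a positive definite Hessian at $\xi$. It is therefore convex near $\xi$.

Now let $r(\xi):=\eta\sum_j|\xi_j|^{3/2}$. The function $s\mapsto\eta|s|^{3/2}$ is $C^1$. Its second derivative is at least $\eta/2$ for $0<|s|<2$, and at least $\eta/(2\sqrt\tau)$ for $0<|s|<2\tau$. By (13), $r-\rho_k$ is convex near $\xi$. Hence $\psi_k+r$ is convex near $\xi$ for every active $k\ge1$, and this is clear for $k=0$.

It follows that $\psi+r$ is convex near every point of the compact convex set $\Xi$, and thus on an open convex neighborhood of $\Xi$. The terms of $R$ not included in $r\circ\xi^\omega$ are convex. This proves the convexity of $f_2^\omega$.

We next prove (12). Let $\xi=\xi^\omega(x)$. Every subgradient of $f_2^\omega$ at $x$ is $\nabla R(x)$ plus a convex combination of the gradients of the active functions $\psi_k\circ\xi^\omega$. Since $\sum_vx_v=N+1$, the Cauchy–Schwarz inequality gives
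$$|\langle\nabla R(x),d\rangle|\le\tfrac32\eta\sqrt{N+1}\,\|d\|\qquad(d\in\mathbb E).$$
For active $k\ge1$ and $d\in\mathbb R^{N+1}$, with $e$ as above,
$$\langle\nabla\psi_k(\xi),d\rangle=\langle\nabla S(\xi,a_k)-\nabla S(\xi,a_0),e\rangle+\partial_aS(\xi,a_k)\,(d_N-2d_k).$$
The first term is at most $\sqrt2\Lambda\tau|d|\le\eta|d|/8$ in absolute value. If the second term is nonzero, then $\xi$ is gradual by Lemma 1(d), and $k,N\in J^\omega(x)$ by (13). That term is at most $3\bar d$ in absolute value. These bounds give (12). $\square$

## 3 Reference functions

By (12), the subgradients of $f_2^\omega$ are large only at gradual points, and only in the coordinates of $J^\omega(x)$. We now construct reference functions for which moving these coordinates is expensive. They do not depend on $\omega$.

Let $b:=\beta$ if $\beta>1$, and $b:=(1+\gamma)/2$ if $\beta=1$. In both cases $1<b\le\gamma$. Put $\kappa:=b(b-1)/2\le1$ and

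$$h_b(x):=\sum_{v\in V}|x_v|^b+m\sum_{\omega\in\Omega}x_\omega^2.$$

If $\beta>1$, we take $h:=h_b$.

For $\beta=1$ we add one more term. Let $\mathcal U$ be the family of subsets of $V$ that are closed under taking prefixes, including the empty set. For $U\in\mathcal U$, let $\partial U$ be the set of nodes outside $U$ whose proper prefixes all lie in $U$. No node of $\partial U$ extends another. Define

$$\Gamma_U(x):=\sum_{v\in U}(x_v-2\tau)+\frac m{48}\sum_{v\in\partial U}x_v^2,\qquad\Gamma:=\nu\log\sum_{U\in\mathcal U}e^{\Gamma_U/\nu},\qquad\nu:=\frac\tau{\log(2|\mathcal U|)},$$

and take $h:=h_b+\Gamma$.

In both cases $h$ is convex and $C^1$ on $\mathbb E$, and $D_h\ge D_{h_b}$. Taylor's formula shows that the Bregman distance of $s\mapsto s^b$ between distinct $s,t\in[0,1]$, in either order, is at least

$$\kappa\max\{s,t\}^{b-2}(s-t)^2. \tag{14}$$

**Lemma 3.** *Let $\omega\in\Omega$ and $x,u\in X$.*

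*(a) $D_h(u,c_0)\le5(N+m)$ and $D_h(u,x)\ge\kappa\|u-x\|^2$.*

*(b) The function $f_1^\omega$ satisfies (3) with $L=24m^{\gamma-1}/\kappa$. If $\beta>1$, then $h$ satisfies (5).*

*(c) For all $j\in J^\omega(x)$,*
$$D_h(u,x)\ge\frac{\kappa\,m^{2-\beta}}{384}\,(u_{\omega^j}-x_{\omega^j})^2.$$

*Proof.* (a) The automorphisms of the tree preserve $h$ and $c_0$, and they act transitively on $\Omega$. Hence $\nabla h(c_0)$ has equal entries, and $D_h(u,c_0)=h(u)-h(c_0)$. On $X$ we have $0\le h_b\le N+1+m$ and $0\le\Gamma\le N+1+m/48+\tau$. This gives the first inequality. The second follows from (14).

(b) Let $z\in X$ have positive entries, let $\theta\in(0,1]$, and put $y:=(1-\theta)x+\theta z$. Then
$$\nabla^2h_b(z)[d,d]=2\kappa\sum_{v\in V}z_v^{b-2}d_v^2+2m\sum_{\omega'\in\Omega}d_{\omega'}^2.$$
Since $y_v\ge\theta z_v$ and $z_v^{\gamma-2}\le z_v^{b-2}$, Lemma 1(b) gives
$$\theta^2\nabla^2f_1^\omega(y)\preceq\theta^\gamma L\,\nabla^2h_b(z).$$
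Similarly, $\theta^2\nabla^2h_b(y)\preceq\theta^b\nabla^2h_b(z)$. Taylor's formula with integral remainder along the segment from $\tilde z$ to $z$ now gives both claims when $z,\tilde z$ have positive entries. They extend to all of $X$ by continuity.

(c) Let $\xi:=\xi^\omega(x)$ and $s:=u_{\omega^j}$. Recall that $\xi$ is gradual and that $\xi_j\le\tau$.

*The case $\beta>1$.* If $s\le16/m$, then (14) at the node $\omega^j$ gives $D_h(u,x)\ge\kappa m^{2-\beta}(s-\xi_j)^2/16$.

Suppose that $s>16/m$, and consider the integers $i$ with $0\le j-i\le ms/8$. There are at least $ms/8$ of them, and all are nonnegative by (11). For each one, (7) gives $\xi_i\le3\tau+s/4\le s/2$, whereas $u_{\omega^i}\ge s$. By (14), each of these nodes contributes at least $\kappa s^\beta/4$ to $D_h(u,x)$. Hence
$$D_h(u,x)\ge\frac{\kappa ms^{1+\beta}}{32}\ge\frac{\kappa m^{2-\beta}s^2}{32}\ge\frac{\kappa m^{2-\beta}(s-\xi_j)^2}{32}.$$

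*The case $\beta=1$.* Put $\tau':=(4N+6)\tau$. If $s<2\tau'$, then $\max\{s,\xi_j\}\le m^{-2}$ by (9). Since $b\le3/2$, the bound (14) gives $D_h(u,x)\ge\kappa m(s-\xi_j)^2$. Assume from now on that $s\ge2\tau'$.

Call $U\in\mathcal U$ *good* if $\partial U$ contains a node $\omega^i$ with $i\le j$ and $\xi_i\le\tau'$. We claim that for every $U$ that is not good, some $U'\in\mathcal U$ satisfies

$$\Gamma_{U'}(x)\ge\Gamma_U(x)+\tau. \tag{15}$$

Suppose first that $\omega^j\in U$. Obtain $U'$ by deleting $\omega^j$ and all its extensions. Every deleted node has mass at most $\tau$, so the linear part of $\Gamma_U(x)$ increases by at least $\tau$. In the boundary, the extensions of $\omega^j$ are replaced by $\omega^j$ itself. Their masses sum to at most $\xi_j$, so the quadratic part does not decrease.

Suppose next that $\omega^j\notin U$. Then $\omega^i\in\partial U$ for some $i\le j$, and $\xi_i>\tau'$ because $U$ is not good. Obtain $U'$ by adding $\omega^i,\dots,\omega^N$. By (7), we have $\xi_l\ge\xi_i/6$ whenever $i\le l\le N$ and $l-i\le m\xi_i/4$. Since $\xi_N\le\tau<\xi_i/6$, it follows that $N-i>m\xi_i/4$. Thus there are at least $m\xi_i/4$ such indices $l$, and
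$$\sum_{l=i}^N\xi_l\ge\max\Big\{\xi_i,\frac{m\xi_i^2}{24}\Big\}\ge\frac{\xi_i}2+\frac{m\xi_i^2}{48}.$$
The only node that leaves the boundary is $\omega^i$. Therefore
$$\Gamma_{U'}(x)-\Gamma_U(x)\ge\frac{\xi_i}2-2\tau(N+1)\ge\tau,$$
which proves (15).

Let $\pi_U$ be the probability weights proportional to $e^{\Gamma_U(x)/\nu}$. By (15), the sets that are not good have total weight at most $|\mathcal U|e^{-\tau/\nu}=1/2$. We have $\nabla\Gamma(x)=\sum_U\pi_U\nabla\Gamma_U(x)$, so the convexity of the log-sum-exp function gives
$$D_\Gamma(u,x)\ge\sum_U\pi_UD_{\Gamma_U}(u,x).$$
If $U$ is good, with corresponding index $i$, then $u_{\omega^i}-\xi_i\ge s-\tau'\ge s/2$. Hence $D_{\Gamma_U}(u,x)\ge ms^2/192$. We conclude that
$$D_h(u,x)\ge\frac{ms^2}{384}\ge\frac{m(s-\xi_j)^2}{384}.\qquad\square$$

**Corollary 1.** *The function $f_2^\omega$ satisfies (2), with an absolute value on the left, for $G^2=1800\,m^{\beta-2}/\kappa$. If $m\ge4N$, it does so for any prescribed $G>0$, provided that $\eta$ is small enough.*

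*Proof.* We have $2\eta\sqrt{N+1}\le1/m\le m^{(\beta-2)/2}$. Thus (12) and Lemma 3 give
$$|\langle g,u-x\rangle|\le\big(1+3\sqrt{384}\big)\sqrt{m^{\beta-2}D_h(u,x)/\kappa}\le60\sqrt{m^{\beta-2}D_h(u,x)/\kappa}.$$
If $m\ge4N$, then $J^\omega(x)$ is empty by (11), and only the first term of (12) remains. $\square$

When $\gamma=2$, Lemma 1(b) and Lemma 3(a) show that $f_1^\omega$ has a $64m$-Lipschitz gradient on $X$ in the Euclidean norm $\|\cdot\|$, and that $h$ is $2\kappa$-strongly convex on $X$ in the same norm. The smooth part is then entirely classical. The only departure from the setting of [12] is that the Lipschitz condition on $f_2$ has been replaced by (2).

## 4 Lower bound

Let $C_1:=36000/\kappa$, which depends only on $\beta$ and $\gamma$. The next proof uses the usual argument that a random chain is discovered one link at a time, as in [21].

**Theorem 2.** *Let $1<\gamma\le2$ and $1\le\beta\le\gamma$. Let $N\ge1$ be an integer and let $m\ge1$. Then $\mathcal N_\beta\ge N$ in each of the following cases:*

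*(i) $A\ge C_1m^{\gamma-1}(N+m)$ and $B\ge C_1m^{\beta-2}(N+m)$;*

*(ii) $A\ge20\,C_1N^\gamma$;*

*(iii) $B\ge16N$.*

*Proof.* We first show that every method with at most $N-1$ calls has error greater than $1/2$, with probability at least $2/3$, on some instance (10).

Fix the random choices of the method, and draw $\omega$ uniformly from $\Omega$. We may assume that there are exactly $N-1$ queries $x^1,\dots,x^{N-1}$. Denote the output by $x^N$. Let $\mathcal E_k$ be the event that $x^i_{\omega^i}\le\delta$ for all $i\le k$.

By Lemma 2(a) and induction, the event $\mathcal E_{k-1}$ is determined by $\omega^{k-1}$, and on this event $x^k$ is a function of $\omega^{k-1}$. At most $1/\delta$ of the $n$ children of $\omega^{k-1}$ have mass greater than $\delta$ in $x^k$. Therefore
$$\Pr(\mathcal E_{k-1}\setminus\mathcal E_k)\le\frac1{n\delta}\le\frac1{3N},$$
and $\Pr(\mathcal E_N)\ge2/3$. On $\mathcal E_N$ the error exceeds $1/2$, by Lemma 2(b). Averaging over the random choices of the method gives the claim.

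Multiplying $f$ by $s>0$ and $h$ by $s'>0$ changes $(L,G^2,\Delta,\epsilon)$ into $(sL/s',\,s^2G^2/s',\,s'\Delta,\,s\epsilon)$. This preserves $A$ and $B$. It therefore suffices to check that the hard family, with $\epsilon=1/2$, has values of $A$ and $B$ no larger than the given ones.

In case (i), use Lemma 3 and Corollary 1 with $\Delta=5(N+m)$. The family has $A=240\,m^{\gamma-1}(N+m)/\kappa$ and $B=C_1m^{\beta-2}(N+m)$.

In case (ii), use the family with $m=4N$. It has $A\le20C_1N^\gamma$, and its value of $B$ can be made arbitrarily small by Corollary 1.

Case (iii) is the classical bound of [16]. To recover it here, take $f_1:=0$, $f_2:=M\circ\xi^\omega$, and $h:=\|\cdot\|^2$. The proofs of Lemma 2(a,b) apply to this objective. Condition (5) holds, and we may take $G^2=2$ and $\Delta=N+1$. Thus $B=8(N+1)\le16N$. $\square$

*Proof of the lower bound in Theorem 1.* Cases (ii) and (iii) give
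$$1+\mathcal N_\beta\ge\max\Big\{1,\ \Big(\frac A{20C_1}\Big)^{1/\gamma},\ \frac B{16}\Big\}.$$
This suffices unless $P>2C_1\max\{A^{1/\gamma},B\}$. In that case $A>B$, and we put $m:=(A/B)^{1/(1+\gamma-\beta)}\ge1$. Then
$$P=Am^{1-\gamma}=Bm^{2-\beta}.$$
Moreover $m^{\gamma-1}=A/P\le(P/(2C_1))^{\gamma-1}$, so $1\le m\le P/(2C_1)$. The integer $N:=\lfloor P/(2C_1)\rfloor$ therefore satisfies $N\ge1$ and $C_1(N+m)\le P$, which is condition (i). Hence $1+\mathcal N_\beta\ge P/(2C_1)$. $\square$

## 5 Accelerated Bregman proximal method with look-ahead

We now prove the upper bound. We first show that the one-sided condition (2) controls the linearization error of $f_2$, with no symmetry assumption on $D_h$.

**Lemma 4.** *Suppose that (2) holds. Then for all $x,u\in X$ and $g\in\partial f_2(x)$,*
$$f_2(u)-f_2(x)-\langle g,u-x\rangle\le6G\sqrt{D_h(u,x)}.$$

*Proof.* Let $x(s):=x+s(u-x)$ and $\chi(s):=D_h(x(s),x)$. The function $\chi$ is convex and nonnegative, so for $s\in(0,1)$
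$$D_h(x,x(s))=s\chi'(s)-\chi(s)\le\frac{s\,\chi(1)}{1-s}.$$
Applying (2) at $x(s)$ shows that every $g_s\in\partial f_2(x(s))$ satisfies
$$\langle g_s,u-x\rangle\le\frac{G\sqrt{2\chi(1)}}{\sqrt{s(1-s)}}.$$
Integration gives $f_2(u)-f_2(x)\le\pi G\sqrt{2\chi(1)}$. Add (2) at $x$, and note that $(1+\pi)\sqrt2<6$. $\square$

Algorithm 1 performs an approximate Bregman proximal point step [5] from a center $c$, using $m$ oracle calls. Here $m$ is a positive integer, and the weights are

$$t_k:=\frac{2(k+1)}{m(m+1)}\quad(0\le k<m),\qquad t_m:=0,\qquad T_k:=\sum_{i<k}t_i,\qquad\theta_k:=\frac{t_k}{T_{k+1}}.$$

Thus $T_m=1$, and $\theta_k=2/(k+2)$ for $k<m$. The sequence $T_{k+1}\theta_k^s$ is nondecreasing on $0\le k<m$ when $s\le2$, and so

$$T_{k+1}\theta_k^s\le4/m^s\qquad(0\le k<m,\ 1\le s\le2). \tag{16}$$

---

**Algorithm 1** Accelerated Bregman proximal round with look-ahead

1. **input:** $c\in X$, $m\ge1$, $\lambda>0$, $\sigma\in\{0,\lambda\}$; set $H:=D_h(\cdot,c)$ and $x_0:=y_0:=z_0:=c$
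2. **for** $k=0,\dots,m-1$ **do**
3. &emsp; pick $g_k\in\partial f(y_k)$ and let $\ell_k(u):=f(y_k)+\langle g_k,u-y_k\rangle$
4. &emsp; let $\mu_k:=(t_k+t_{k+1})/T_{k+2}$ and $\alpha_{k+1}:=2\lambda-\sigma(1-T_{k+1})$
5. &emsp; pick
$$z_{k+1}\in\arg\min_{u\in X}\Big\{\sum_{i\le k}t_i(\ell_i+\Psi)(u)+\alpha_{k+1}H(u)+\frac{\sigma t_{k+1}}{\mu_k}H\big((1-\mu_k)x_k+\mu_ku\big)\Big\}$$
6. &emsp; $x_{k+1}:=(1-\theta_k)x_k+\theta_kz_{k+1}$ and $y_{k+1}:=(1-\mu_k)x_k+\mu_kz_{k+1}$
7. **end for**
8. **output:** $x_m$ and $z_m$

---

Step 5 is well posed by (A.2). Step 6 implies the usual relation $y_k=(1-\theta_k)x_k+\theta_kz_k$.

For $\sigma=0$, Algorithm 1 is a dual averaging version [17] of the accelerated schemes in [3, 8, 11]. Limiting the number of accelerated steps serves the same purpose as the intermediate method of [19].

The new ingredient is the last term in Step 5, which is present when $\sigma=\lambda$. It evaluates $H$ at the *next* query point. In the analysis it acts like the hint in optimistic online learning [18], and it pays for the linearization error of $f_2$ at that point.

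We use the following standard fact (see [5]). Suppose $\chi_1$ is convex on $X$, $\chi_2$ is convex and differentiable, and $z$ minimizes $\chi_1+\chi_2$ on $X$. Then $z$ also minimizes $\chi_1+\langle\nabla\chi_2(z),\cdot\rangle$ on $X$. Consequently,

$$(\chi_1+\chi_2)(u)\ge(\chi_1+\chi_2)(z)+D_{\chi_2}(u,z)\qquad\text{for all }u\in X. \tag{17}$$

**Theorem 3.** *Suppose that Assumption 1 holds with $1<\gamma\le2$, that $\lambda\ge4L/m^\gamma$, and that one of the following cases applies:*

*(i) $\sigma=\lambda$ and $\beta=1$;*

*(ii) $\sigma=0$, and (5) holds for some $\beta\in(1,2]$;*

*(iii) $\sigma=0$, $\beta=2$, and $\ell_k$ in Step 3 is replaced by the sum of a linearization of $f_1$ at $y_k$ and a linearization of $f_2$ at $z_k$.*

*Then for all $u\in X$,*

$$\phi(x_m)-\phi(u)\le2\lambda\big(D_h(u,c)-D_h(u,z_m)\big)+\frac{36G^2m^{1-\beta}}\lambda. \tag{18}$$

*Proof.* Let $H_k(u):=H(u)-D_h(u,y_k)$, which is the linearization of $H$ at $y_k$. With $\alpha_0:=2\lambda-\sigma$, put
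$$\Phi_k:=\sum_{i<k}t_i(\ell_i+\Psi)+\alpha_kH+\sigma t_kH_k.$$
The point $z_k$ minimizes $\Phi_k$ on $X$. For $k=0$ this holds because $H_0=0$, and then $\Phi_0(z_0)=0$. For $k\ge1$ it follows by linearizing the last term in Step 5. Furthermore,
$$\Phi_{k+1}-\Phi_k=t_k\big(\ell_k+\Psi+\sigma D_h(\cdot,y_k)\big)+\sigma t_{k+1}H_{k+1}.$$
Since $\alpha_k\ge2\lambda-\sigma$, inequality (17) gives

$$\begin{aligned}
\Phi_{k+1}(z_{k+1})-\Phi_k(z_k)\ge{}&t_k(\ell_k+\Psi)(z_{k+1})+(2\lambda-\sigma)D_h(z_{k+1},z_k)\\
&+\sigma t_kD_h(z_{k+1},y_k)+\sigma t_{k+1}H_{k+1}(z_{k+1}).
\end{aligned} \tag{19}$$

We next bound the change in $T_k\phi(x_k)$. Write $\ell_k=\ell_k^1+\ell_k^2$, where $\ell_k^1$ is the linearization of $f_1$ at $y_k$ and $\ell_k^2$ is the corresponding linearization of $f_2$. By (3) and (16),
$$T_{k+1}D_{f_1}(x_{k+1},y_k)\le\lambda D_h(z_{k+1},z_k).$$
The convexity of $f_1$ and $\Psi$ then yields

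$$T_{k+1}\phi(x_{k+1})-T_k\phi(x_k)\le t_k(\ell_k+\Psi)(z_{k+1})+\lambda D_h(z_{k+1},z_k)+E_k, \tag{20}$$

where $E_k:=T_{k+1}f_2(x_{k+1})-T_kf_2(x_k)-t_k\ell_k^2(z_{k+1})$. Since $f_2$ is convex and $\ell_k^2\le f_2$, we have both
$$E_k\le t_k(f_2-\ell_k^2)(z_{k+1})\qquad\text{and}\qquad E_k\le T_{k+1}(f_2-\ell_k^2)(x_{k+1}).$$

In case (i), the first bound and Lemma 4 give
$$E_k\le6Gt_k\sqrt{D_h(z_{k+1},y_k)}\le\lambda t_kD_h(z_{k+1},y_k)+\frac{9G^2t_k}\lambda.$$
In case (ii) we use the second bound, Lemma 4, and (5). In case (iii) we use the first bound and Lemma 4 at $z_k$. In both cases, by (16) and $T_{k+1}\le1$,
$$E_k\le6G\,T_{k+1}\theta_k^{\beta/2}\sqrt{D_h(z_{k+1},z_k)}\le\lambda D_h(z_{k+1},z_k)+\frac{36G^2}{\lambda m^\beta}.$$
In each case the Bregman distances in (19) cover those arising from (20). Summing over $k$, we obtain

$$\Phi_m(z_m)\ge\phi(x_m)-\frac{36G^2m^{1-\beta}}\lambda+\sigma\sum_{k=0}^{m-1}t_{k+1}H_{k+1}(z_{k+1}). \tag{21}$$

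We claim that the last sum is nonnegative. Let $\chi(s):=H(x_k+s(z_{k+1}-x_k))$. Since $\chi$ is convex, the function $\chi(s)+(1-s)\chi'(s)$ is nondecreasing on $[0,1]$. Its value at $s=\mu_k$ is $H_{k+1}(z_{k+1})$, and $\mu_k\ge\theta_k$. Hence
$$H_{k+1}(z_{k+1})\ge\chi(\theta_k)+(1-\theta_k)\chi'(\theta_k)\ge\frac{\chi(\theta_k)-(1-\theta_k)\chi(0)}{\theta_k}.$$
With $W_k:=T_kH(x_k)\ge0$, this says that $t_kH_{k+1}(z_{k+1})\ge W_{k+1}-W_k$. The ratios $t_{k+1}/t_k$ are nonnegative and nonincreasing, and $W_0=0$. Summation by parts therefore gives
$$\sum_{k=0}^{m-1}t_{k+1}H_{k+1}(z_{k+1})\ge\sum_{k=0}^{m-1}\frac{t_{k+1}}{t_k}(W_{k+1}-W_k)\ge0.$$

Finally, $\Phi_m=\sum_{i<m}t_i\ell_i+\Psi+2\lambda H\le\phi+2\lambda H$. By (17),
$$\Phi_m(z_m)+2\lambda D_h(u,z_m)\le\phi(u)+2\lambda D_h(u,c).$$
Together with (21), this proves (18). $\square$

*Proof of the upper bound in Theorem 1.* Use case (i) of Theorem 3 if $\beta=1$, and case (ii) otherwise. Run $K$ rounds of Algorithm 1, starting from $c_0$ and taking the output $z_m$ of each round as the center of the next. Let $\hat x$ be the average of the $K$ outputs $x_m$. Summing (18) shows that, whenever $D_h(u,c_0)\le\Delta$,
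$$\phi(\hat x)-\phi(u)\le\frac{2\lambda\Delta}K+\frac{36G^2m^{1-\beta}}\lambda.$$
The right-hand side is at most $\epsilon$ for
$$\lambda:=\max\Big\{\frac{4L}{m^\gamma},\ \frac{72G^2m^{1-\beta}}\epsilon\Big\},\qquad K:=\Big\lceil\frac{4\lambda\Delta}\epsilon\Big\rceil.$$
The number of oracle calls is then
$$Km\le m+16Am^{1-\gamma}+288Bm^{2-\beta}.$$
Take $m:=\big\lceil\min\{A^{1/\gamma},(A/B)^{1/(1+\gamma-\beta)}\}\big\rceil$. Then
$$m\le1+A^{1/\gamma},\qquad Am^{1-\gamma}\le A^{1/\gamma}+P,\qquad Bm^{2-\beta}\le B+P,$$
where the last inequality uses $0\le2-\beta\le1$. Hence
$$\mathcal N_\beta\le1+17A^{1/\gamma}+304P+288B.\qquad\square$$

The same computation shows that the mixed term comes entirely from having a single oracle for the sum. Separate oracles are also what gradient sliding [13] uses in the normed setting.

**Corollary 2.** *Suppose that Assumption 1 holds with $1<\gamma\le2$, and that $f_1$ and $f_2$ have separate first-order oracles. Then accuracy $\epsilon$ is attained with $\mathcal O(1+A^{1/\gamma}+B)$ calls to each oracle, with no further condition on $h$.*

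*Proof.* Repeat the preceding proof with case (iii) of Theorem 3. That proof does not use $\beta\le\gamma$, and for $\beta=2$ we have $P=B$. $\square$
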